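# The Security Margin under Cumulative $L_\infty$ Distortion and the Sharp Constant in the Komlós–Major–Tusnády Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the source identification game when the attacker's distortion is the largest change made to the running sums of the sequence. We consider two real memoryless sources with equal means and variances, whose moment generating functions are finite everywhere. The game then has a sharp threshold at distortion $\kappa\ln n$, where $\kappa$ is explicit in the two rate functions. Equivalently, $\kappa\ln n$ is, to first order and in probability, the smallest uniform distance at which the two random walks can be coupled. No condition is placed on third moments. When one source is Gaussian, this gives the best constant in the Komlós–Major–Tusnády approximation for these laws. We also prove that the best constant for the uniform empirical process, again in probability, is $1/4$.

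## I. Introduction

In adversarial source identification [2], a Defender decides whether a sequence comes from a source $X$. An Attacker edits the output of another source $Y$ so that it is accepted. Barni and Tondi [1] called the largest distortion that the Defender can tolerate the *Security Margin*. For memoryless sources they identified it with an optimal transport cost, under additive distortion and under the $L_\infty$ distance between samples.

For packet counts, meter readings or inter-arrival times, the natural $L_\infty$ constraint concerns accumulated values. An attacker with a buffer can move traffic between time slots, but the cumulative count cannot change by more than the buffer allows. This constraint depends on the order of the samples, so the method of types does not apply.

Probabilists know the question as the *stochastic geyser problem*. Bártfai [3] showed that errors of size $o(\ln n)$ in the partial sums do not hide a light-tailed source. The Erdős–Rényi law [4] gives a quantitative version. Komlós, Major and Tusnády (KMT) [5] showed that errors of size $O(\ln n)$ suffice to make the source Gaussian. Later work supplied new proofs [7], [8] and computable bounds [9], including the constant $12$ for the empirical process [6]. We know of no published determination of the best constant.

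### A. Contribution

Call a source *admissible* if it is i.i.d., real and nonconstant, with $Ee^{\lambda X}<\infty$ for all real $\lambda$. Our results are as follows.

1. For any two admissible sources with equal means and variances, the margin is $\kappa\ln n$, with $\kappa$ given by (1). The Defender may use any test. The Attacker knows both laws and sees the whole sequence (Theorems 1 and 2).
2. Against the matching Gaussian source, $\kappa=1/4$ for fair $\pm1$ steps and for Poisson steps, and $\kappa=\max(p,1-p)/4$ for Bernoulli$(p)$ steps (Section VI-A).
3. The best constant in the KMT theorem for the uniform empirical process is $1/4$ (Theorem 3).

The main difficulty is skewness. If the third moments differ, each of the $\log_2 n$ scales of the KMT construction contributes an error, and together they affect the leading constant. We correct the construction by a flow that preserves Gaussian measure. A positivity inequality (Lemma 2) keeps the error accumulated across scales below the error forced by a single rare burst.

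Several ingredients are borrowed. The lower bound is the argument of [3], [4], and the dyadic quantile scheme is from [5]. Strassen's theorem was combined with large deviations in [11]. The form $u^2+uu'+u'^2$ appears in measure-preserving discretizations of Burgers' equation [15]. The operators $\partial_i^*$ come from Malliavin calculus [16], and our reuse of a dither is modelled on Burke's theorem [17].

Section II fixes notation and Section III defines the game. Section IV derives the margin from two propositions, and Section V presents the new ideas behind the second. Section VI contains the applications and Section VII concludes. The technical proofs are in the appendices.

## II. Notations and definitions

Throughout, $X$ and $Y$ are admissible, with mean zero and common variance $\sigma^2$. Let $\Lambda_X(\lambda)=\ln Ee^{\lambda X}$ and $\mathcal I_X(v)=\sup_\lambda(\lambda v-\Lambda_X(\lambda))$.

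For $y\ge0$, let $g_X(y)$ be the largest $v$ with $\mathcal I_X(v)\le y^2/2$. For $y<0$, let it be the smallest such $v$. A Gaussian source has $g(y)=\sigma y$. Define

$$\kappa=\kappa(X,Y)=\sup_{y\ne0}\frac{|g_X(y)-g_Y(y)|}{y^2}.\tag{1}$$

Except in Section VI-A we scale to $\sigma=1$ and put $c_X(y)=(g_X(y)-y)/y^2$.

**Property 1.** *The function $c_X$ is bounded and Lipschitz, with $|c_X'(y)|\le C/(1+|y|)$ almost everywhere and $c_X(0)=\beta_X:=EX^3/6$. In particular, $|\beta_X-\beta_Y|\le\kappa<\infty$.*

*Proof.* Near zero, invert the analytic expansion $\mathcal I_X(v)=v^2/2-\beta_Xv^3+\cdots$. The map $a\mapsto g_X(\sqrt{2a})$ is concave, nondecreasing and zero at zero. Hence $g_X(y)/y^2$ is nonincreasing for $y>0$, and $0\le g_X'(y)\le2g_X(y)/y$. Negative $y$ is treated in the same way. ∎

If $\kappa=0$, the rate functions and hence the laws coincide. We assume $\kappa>0$.

Constants $C$ and $O(\cdot)$ depend only on the sources, unless stated otherwise. Constants $C'$ may also depend on the fixed parameters of a construction. We identify a quadratic form with its matrix. Its operator norm is $\|\cdot\|$ and its trace norm is $\|\cdot\|_1$.

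We use four known results.

- **Strassen [10].** Let $\pi,\pi'$ be laws on Polish spaces. The least probability with which a coupling violates a closed relation is $\sup(\pi(E)+\pi'(F)-1)$, taken over Borel sets such that $E\times F$ contains no related pair.
- **Mogulskii [12, Sec. 5.1].** For an admissible walk $S$, the polygonal paths $t\mapsto S_{tL}/L$ on $[0,M]$ satisfy a large deviation principle in the uniform norm. The speed is $L$ and the good rate function is $\int\mathcal I_X(F')$.
- **Laurent–Massart [13, Lemma 1].** If $\Gamma\ge0$ is a quadratic form in a standard Gaussian vector and $0<\varepsilon\le1$, then
$$P\big(\Gamma>2\varepsilon^{-1}\operatorname{tr}\Gamma+(2+\varepsilon)\|\Gamma\|t\big)\le e^{-t}.\tag{2}$$
- **Esseen [14].** $S_N$ can be coupled with an $\mathcal N(0,N)$ variable at expected distance at most $C$.

## III. The source identification game with cumulative distortion

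Let

$$d_\Sigma(y^n,z^n)=\max_{t\le n}\Big|\sum_{i\le t}(z_i-y_i)\Big|.$$

*Defender's strategies.* The Defender chooses any test of the hypothesis that the observation is an unmodified output $X^n$.

*Attacker's strategies.* The Attacker maps $Y^n$, possibly at random, to a real sequence $Z^n$ with $d_\Sigma(Y^n,Z^n)\le b\ln n$.

*The payoff.* The Defender minimizes, and the Attacker maximizes, the sum $P_{fp}+P_{fn}$ of the two error probabilities.

**Theorem 1.** *Let $X,Y$ be admissible with equal means and variances, and let $b<\kappa$. Then there are tests with $P_{fp}+P_{fn}\to0$, uniformly over attacks. Moreover, $P(d_\Sigma(X^n,Y^n)\le b\ln n)\to0$ under any couplings.*

*Proof.* Choose $y$ with $|g_X(y)-g_Y(y)|>by^2$. After a change of sign, assume $y>0$. Let $w=\lfloor2\ln n/y^2\rfloor$, and consider the largest average of $w$ consecutive samples.

For $X^n$ this statistic tends to $g_X(y)$ in probability. Indeed, if $v>g_X(y)$, then $\mathcal I_X(v)>y^2/2$, and Chernoff's bound applies to all windows at once. If $0<v<g_X(y)$, then $\mathcal I_X(v)<y^2/2$, and Cramér's lower bound applies to $\lfloor n/w\rfloor$ independent windows.

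Likewise the statistic tends to $g_Y(y)$ for $Y^n$. A distortion of $b\ln n$ changes it by at most $by^2+o(1)$. Both claims follow. ∎

## IV. The security margin

**Theorem 2.** *Let $X,Y$ be admissible with equal means and variances. There are couplings of $X^n$ and $Y^n$ such that*

$$d_\Sigma(X^n,Y^n)/\ln n\longrightarrow\kappa(X,Y)\quad\text{in probability}.$$

*Consequently, for $b>\kappa$ there are attacks against which every test has $P_{fp}+P_{fn}\ge1-o(1)$.*

**Definition 1.** The *cumulative Security Margin* of $X$ and $Y$ is $\kappa(X,Y)$.

### A. A Gaussian model of a source

Fix $\delta>0$ and an integer $h$, and set $M=\delta2^h$. We divide $N=dT$ samples into $T=2^k$ *cells* of $d$ samples each. We put $L=d/\delta$ and let $N\to\infty$ with $L/\ln N\to1$. A *block* consists of $2^h$ cells, that is, $m=ML$ samples.

Let $x\in\mathbb R^T$ be standard Gaussian. View it as the $T$-periodic function equal to $x_i$ on $(i-1,i]$, and put $B(z)=\sqrt d\int_0^zx$.

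For an interval $I$, let $u_I$ be the average of $x$ on $I$, and let $F_I$ be the uniform distribution function on $I$. A *step* $I\to I'$ has the *kernel*

$$z\longmapsto\varphi_{I,I'}(z)\,q_{I,I'},\qquad \varphi_{I,I'}=F_I-F_{I'},\qquad q_{I,I'}=u_I^2+u_Iu_{I'}+u_{I'}^2\ge0.$$

Here $\varphi$ is periodized and $z$ is an integer modulo $T$. A *route* is a sequence of steps. Its kernel is the sum of their kernels.

Let $Q_e(p)$ be the dyadic interval of *level* $e$, meaning of length $2^e$, that contains $p$. The *dyadic route* of a "particle" $p\in(0,T]$ is

$$Q_0(p)\to Q_h(p)\to Q_{h+1}(p)\to\cdots\to Q_k(p).$$

Weight its first step by $c_X(x(p)/\sqrt d)$ and its other steps by $\beta_X$. Let $\Psi_X(z)$ be the integral over $p$ of the weighted kernel. Define

$$Z_X(x)(z)=B(z)-\tfrac zTB(T)+\Psi_X(z),$$

interpolated linearly between integers.

For a dyadic interval $Q$ with left and right halves $Q',Q''$, write

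$$\xi_Q=|Q|^{-1/2}\int_Qx,\qquad \zeta_Q=|Q|^{-1/2}\Big(\int_{Q'}x-\int_{Q''}x\Big).$$

If $|Q|>2^h$, the steps into $Q$ contribute to $\Psi_X$ a tent supported on $Q$, of height

$$\beta_X\tfrac{|Q|}4\,(q_{Q',Q}-q_{Q'',Q})=\tfrac32\beta_X\xi_Q\zeta_Q.\tag{3}$$

The contribution of the first steps vanishes at the ends of each block.

**Proposition 1.** *Fix $\varepsilon\in(0,1)$, then $\delta$ small enough, then $h$ large enough. One can construct a walk $S$ with steps distributed as $X$, a standard Gaussian vector $x$, a variable $\Theta$ independent of $x$, and a centered variable $\Xi$ of variance $O(L)$ independent of $S$, with the following property. Outside an event of probability $O(1/N)$, we have $\Theta=S_N+\Xi$, $|\Xi|\le C\varepsilon L$, and*

$$\max_{t\le N}\Big|S_t-\tfrac tN\Theta-Z_X(x)(t/d)\Big|\le C\varepsilon L+C\big(|\Theta|+|B(T)|\big)\sqrt{L/N}.$$

**Proposition 2.** *Fix $\varepsilon,\delta>0$ and then $h$ large enough. For large $N$ there is a coupling of standard Gaussian vectors $x,x'$ with*

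$$P\big(\|Z_X(x)-Z_Y(x')\|_\infty>(\kappa+\varepsilon)L\big)\le\varepsilon.$$

These are proved in Appendices A and B.

### B. Proof of Theorem 2

Take $d=\lceil\delta\ln n\rceil$ and $n\le N<2n$. Apply Proposition 1 to both sources. By Esseen's bound, the two variables $\Theta$ can be coupled at distance $O_P(\sqrt L)$. Independently, couple $x$ and $x'$ by Proposition 2. Then draw each walk from its conditional law given its own pair $(\Theta,x)$.

The walks stay within $(\kappa+C\varepsilon)L$ of each other with probability at least $1-\varepsilon-o(1)$. Letting $\varepsilon\to0$ slowly and using Theorem 1 gives the convergence.

For $b>\kappa$, the Attacker samples $X^n$ given $Y^n$ from this coupling. He outputs it if the constraint holds, and outputs $Y^n$ otherwise. His output is within $o(1)$ of $X^n$ in total variation. ∎

## V. Changing routes

### A. Loops preserve Gaussian measure

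Let $\partial_i^*=x_i-\partial/\partial x_i$. For a smooth function $w(x)$ and a quadratic form $A$, set

$$\mathcal D[w,A]=\sum_{j,l}A_{jl}\,\partial_j^*\partial_l^*w=w\,(A(x)-\operatorname{tr}A)-2\langle Ax,\nabla w\rangle+\langle A,\nabla^2w\rangle.\tag{4}$$

**Lemma 1.** *Let $A(z)$ be the difference of the kernels of two routes with the same first and last intervals. Let $W(z)=\mathcal D[w,A(z)]$. Then the vector field $(W(i)-W(i-1))_i$ has zero divergence with respect to Gaussian measure.*

*Proof.* Each step satisfies

$$\sum_ix_i\big(\varphi(i)-\varphi(i-1)\big)q_{I,I'}=(u_I-u_{I'})q_{I,I'}=u_I^3-u_{I'}^3.$$

These terms telescope, so the tensor $A(i)_{jl}-A(i-1)_{jl}$ has zero symmetrization. The operators $\partial_i^*$ commute. Hence $\sum_i\partial_i^*(W(i)-W(i-1))=0$. ∎

The weight $w$ is arbitrary, so each particle may choose its route according to the data.

### B. Two kinds of route

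Both kinds lead from $Q_a(p)$ to $Q_{a'}(p)$, where $2^{a'}\le T/10$.

*Drifting routes.* Let $I_s^+(p)=[p-s/5,\,p+4s/5]$, and let $I_s^-(p)$ be its reflection about $p$. The route steps to $I_{2^a}^\pm(p)$, increases $s$ continuously to $2^{a'}$, and steps to $Q_{a'}(p)$. The continuous part has kernel

$$3\int\mathbf 1\{z\in I_s^\pm(p)\}\,\frac{z-p}{s^2}\,u^2_{I_s^\pm(p)}\,ds.$$

It is a limit of small steps, so Lemma 1 applies to it.

*Jumping routes.* Given levels $a=e_0<e_1<\cdots<e_\nu=a'$, the route steps from $Q_{e_i}(p)$ to the translate $Q_{e_{i+1}}(p)\pm2^{e_{i+1}}$, and from there to $Q_{e_{i+1}}(p)$.

We write $A^p(z)$ for the kernel of particle $p$, and call $A(z)=\int A^p(z)\,dp$ the *total kernel*. Replacing each $\varphi$ by $|\varphi|$ gives its *majorant* $\bar A(z)$.

The following inequality is the key to the sharp constant.

**Lemma 2.** *For every real $f\in L^2(\mathbb R)$,*

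$$3\int_0^\infty\!\!\int_0^\infty\frac{a-(a+b)/5}{(a+b)^4}\Big(\int_{-a}^bf\Big)^2da\,db\ \ge0.$$

*Proof.* Let $[-l,\rho-l]$ be the convex hull of $\{0,t,t'\}$. Integrating over $a\ge l$ and $b\ge\rho-l$ shows that the form has kernel

$$\frac{l+\frac25\rho}{2\rho^2}.$$

With absolute values the kernel is $O(1/\rho)$, which is bounded on $L^2$. This justifies the interchange of integrals.

Split $f$ between the two half-lines. Twice the kernel equals $\frac75/\max(|t|,|t'|)$ when both points are negative, and $\frac25/\max(t,t')$ when both are positive. For $t<0<t'$ it equals $|t|/(|t|+t')^2+\frac25/(|t|+t')$.

The Mellin transform diagonalizes these homogeneous kernels. It gives the matrix

$$\begin{pmatrix}\dfrac{7/5}{1/4+\omega^2}&\dfrac{\pi(9/10-i\omega)}{\cosh\pi\omega}\\[3mm]\dfrac{\pi(9/10+i\omega)}{\cosh\pi\omega}&\dfrac{2/5}{1/4+\omega^2}\end{pmatrix}.$$

With $v=\omega^2$, its determinant is nonnegative if

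$$\tfrac{14}{25}\cosh^2\pi\omega\ \ge\ \tfrac{81\pi^2}{1600}\big(1+\tfrac{100}{81}v\big)(1+4v)^2.$$

Now $81\pi^2/1600<1/2$. The polynomial on the right is at most $1+9.3v+26v^2+20v^3$. Finally, $\cosh^2\pi\omega\ge1+9.8v+32v^2+42v^3$. ∎

### C. Bounds for the two routes

A *level-$e$ atom* is a linear form in $x$ with $O(2^e)$ nonzero coefficients, each of size $O(2^{-e/2})$. An *energy* is a positive combination, or integral, of squared atoms. Its *mass at level $e$* is the total coefficient of its level-$e$ atoms.

Atoms of levels $e,e'$ have inner product $O(2^{-|e-e'|/2})$. By Schur's test, an energy $\Gamma$ with mass at most $\omega$ at each of $\nu$ levels satisfies

$$\|\Gamma\|\le C\omega,\qquad\operatorname{tr}\Gamma\le C\omega\nu.\tag{5}$$

**Lemma 3.** *The total drifting kernels satisfy*

$$\pm EA^\pm(z)=\tfrac9{10}(a'-a)\ln2+O(1),\qquad\pm A^\pm(z)\ge-\Gamma^\partial(z).$$

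*Here $\Gamma^\partial(z)$ is an energy of mass $O(2^{-|e-a|/2}+2^{-|e-a'|/2})$ at level $e$. The majorants are bounded by energies of mass $O(1)$ at the levels from $a$ to $a'$.*

*Proof.* The majorant bound follows from the definition. The mean follows from $Eu_I^2=|I|^{-1}+O(|I|^{-2})$ and $3(\frac12-\frac15)=\frac9{10}$. The two end steps can be absorbed in $\Gamma^\partial$.

For the continuous part of $A^+$, apply Lemma 2 to $f(t)=x(z+t)\mathbf 1\{2^a\le|t|\le2^{a'}\}$. The form in Lemma 2 is the total drifting kernel of $f$ over all lengths $s>0$.

Lengths $s<2^a$ contribute nothing. Lengths $s>2^{a'}$ contribute squared level-$a'$ atoms with weight $O(2^{a'}s^{-2})\,ds$. For intermediate lengths, the truncation changes $\sqrt s\,u_I$ by $\sqrt{2^a/s}$ times a level-$a$ atom. These discrepancies are bounded by an energy of the stated mass. The bound for $A^-$ follows by reflection. ∎

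For a jumping route we need two more quantities. Let $H(z)$ be the sum, over $i$, of $\zeta_Q^2$ over those dyadic $Q$ with $2^{e_i}<|Q|\le2^{e_{i+1}}$ that lie in $Q_{e_{i+1}}(z)$ or one of its two neighbours. This is a chi-square variable. Let $G(z)$ be the sum, over $i$, of $\xi_Q^2$ over the five intervals of level $e_{i+1}$ centered on $Q_{e_{i+1}}(z)$.

**Lemma 4.** *Give particle $p$ the weights $(c(p)\pm\kappa\varsigma)/2$ on the two jumping routes, where $|c(p)|\le\kappa$ and $\varsigma\in[-2,2]$ does not depend on $p$. Let $0<\varepsilon<1$. For some $u\in[0,H(z)/2]$, the weighted total kernel at $z$ differs from $\kappa\varsigma u$ by at most*

$$\kappa(1+C\varepsilon)u+CG(z)/\varepsilon.$$

*The majorants are at most $C(H(z)+G(z))$.*

*Proof.* The return steps contribute $O(G)$. For the outward steps from $I=Q_{e_i}(p)$, we have $\varphi^+\ge0\ge\varphi^-$ and $\rho:=\varphi^+-\varphi^-\le1$. Also $q_{I,I'}=u_I^2+O(\varepsilon u_I^2+u_{I'}^2/\varepsilon)$.

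The coefficient of $u_I^2$ is

$$\tfrac12\kappa\varsigma\rho+\tfrac12c(p)(\varphi^++\varphi^-),\qquad\text{where }|\varphi^++\varphi^-|\le\rho.$$

This proves the estimate with $u=\frac12\sum_i\int\rho\,u_I^2\,dp$. Parseval's identity gives $2u\le H+G$, and also the majorant bound. Replacing $u$ by $\min(u,H/2)$ costs $O(G)$. ∎

After centering, a drifting route can therefore limit the growth of the error to $9/10$ per unit of logarithmic scale. A jumping route handles a burst at the Erdős–Rényi cost. Appendix B switches between the two.

## VI. Security margin computation

### A. Margin from the Gaussian source

Let $Y$ be Gaussian. Let $V(v)=1/\mathcal I_X''(v)$ be the variance of the exponential tilt of $X$ with mean $v$.

**Property 2.** *Suppose $|V(v)-\sigma^2|\le4b|v|$ wherever $V$ is defined. Then $\kappa\le b$. Equality holds if the support of $X$ has an endpoint at distance $\sigma^2/(4b)$ from the mean.*

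*Proof.* Since $V\to0$ at a finite endpoint of the support, no endpoint is closer than $\sigma^2/(4b)$. For $v\ge0$, define $\mathcal I_\pm$ by $\mathcal I_\pm(\sigma y\pm by^2)=y^2/2$, on the branch through zero. Then

$$1/\mathcal I_\pm''(v)=\sigma^2(1\pm4bv/\sigma^2)^{3/2}.$$

Thus $\mathcal I_X\ge\mathcal I_+$, and $\mathcal I_X\le\mathcal I_-$ for $v<\sigma^2/(4b)$. Since $g_X$ is monotone, $|g_X(y)-\sigma y|\le by^2$ for all $y\ge0$. Negative $y$ is symmetric. For equality, take $|y|=\sigma/(2b)$ on the side of the endpoint. ∎

| Source | $V(v)$ | $\kappa$ |
|---|---|---|
| Fair $\pm1$ | $1-v^2$ | $1/4$ |
| Bernoulli$(p)$ | $(p+v)(1-p-v)$ | $\max(p,1-p)/4$ |
| Poisson$(\lambda)$ | $\lambda+v$ | $1/4$ |

### B. The empirical process

**Theorem 3.** *Let $F_n$ be the empirical distribution function of $n$ independent uniform variables on $[0,1]$. Let $\mathbb B_n$ be a standard Brownian bridge, and put*

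$$\Delta_n=\sup_{0\le t\le1}\big|n(F_n(t)-t)-\sqrt n\,\mathbb B_n(t)\big|.$$

*There are couplings with $\Delta_n/\ln n\to1/4$ in probability. For $b<1/4$, any couplings satisfy $P(\Delta_n\le b\ln n)\to0$.*

*Proof.* Consider intervals of length $\ln n/(2n)$. Over each of them, $n(F_n(t)-t)$ decreases by at most $\frac12\ln n$. With probability tending to one, $\sqrt n\,\mathbb B_n$ decreases by $(1-o(1))\ln n$ over one of them. This proves the lower bound.

For the upper bound, let $S$ be the centered unit-rate Poisson process. Its increments exist for all real durations. Hence the proof of Proposition 1 applies with $d$ any positive real, and with the maximum taken over real times. Proposition 2 never uses that $d$ is an integer. We may therefore take $N=n$ and $d=n2^{-k}$. It suffices to argue along subsequences on which $d/\ln n$ converges to a sufficiently small $\delta\in(0,\varepsilon^2]$.

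Condition the construction of Proposition 1 on $|\Theta|\le1$. By the local limit theorem for the Poisson law, this event has probability at least $1/(C\sqrt n)$. The exceptional event therefore still has probability $o(1)$, and $x$ remains standard Gaussian.

Up to $o(1)$ in total variation, $S$ is now a Poisson process reweighted by a function of $S_N$. Given their number, its points are independent and uniform, and that number is $n+O(\varepsilon L)$. Add uniform points, or delete randomly chosen ones, to obtain exactly $n$. Then $n(F_n(t)-t)$ is within $C\varepsilon L$ of $Z_X(x)(tT)$ with probability $1-o(1)$.

Apply Proposition 2 with $Y$ Gaussian, so that $\Psi_Y=0$ and $\kappa=1/4$. The path $Z_Y(x')$ is a polygonal Brownian bridge. Filling in its cells changes it by $O(\sqrt\delta L)$ with probability $1-o(1)$. Let $\varepsilon\to0$. ∎

## VII. Conclusions

For admissible sources with equal means and variances, one moving-sum test attains the cumulative security margin, and the Erdős–Rényi bound is the exact coupling constant. Our attack is non-causal, and we make no claim about its computational cost. We have not treated vector sources, or laws whose moment generating function is finite only near zero.

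## Appendix A. Proof of Proposition 1

We drop the subscript $X$. Constants that multiply negative powers of $M$ may depend on $\varepsilon$ and $\delta$, which are fixed first.

### 1) Smooth versions of the block sums

Choose $u_0\in(0,1)$ so that $\Lambda$ is analytic and $\operatorname{Re}\Lambda(\lambda+iu)\le\Lambda(\lambda)-u^2/4$ for $|\lambda|,|u|\le u_0$. For $t=m,2m,\dots,N$, set $r_t=20\sqrt{tL}$ and

$$f_t(v)=\frac1{2\pi}\int_{-u_0}^{u_0}e^{t\Lambda(iu)-iuv}\,du.$$

For $|v|\le r_t$, shift the contour to the real part $\lambda$ given by $\Lambda'(\lambda)=v/t$. The horizontal sides contribute $O(e^{-tu_0^2/4})$ to $f_t$ and to its first two derivatives. For large $M$ this is negligible compared with $t^{-4}e^{-t\mathcal I(v/t)}$.

Let $m_j=\int_{-u_0}^{u_0}u^je^{t[\Lambda(\lambda+iu)-\Lambda(\lambda)-iu\Lambda'(\lambda)]}du$. Laplace's method gives $m_0\asymp t^{-1/2}$, $m_1/m_0=O(1/t)$ and $m_2/m_0=(1+O(1/t))/(t\Lambda''(\lambda))$. Therefore $f_t>0$ on $[-r_t,r_t]$, and there

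$$-(\ln f_t)''(v)=t^{-1}\big(1-6\beta v/t+O(L/t)\big).\tag{A1}$$

For $|v|>r_t$ we have $|f_t(v)|\le\min(e^{-100L},Ct/|v|)$. The first bound uses the contour belonging to $\pm r_t$, and the second uses integration by parts.

Let $\nu_t$ be the normalized restriction of $f_t$ to $[-r_t,r_t]$. Let $\varpi$ be the lattice span of $X$, or $1$ if $X$ is nonlattice. Let $\gamma$ be the law of an $\mathcal N(0,\varepsilon^2L)$ variable plus $\lfloor\varepsilon L\rfloor$ independent uniform variables on $[-\varpi/2,\varpi/2]$. We claim that, for large $M$,

$$\|\nu_t*\gamma-P_X^{*t}*\gamma\|_{TV}\le N^{-5},\qquad\|\nu_t*\nu_t-\nu_{2t}\|_{TV}\le N^{-5}.\tag{A2}$$

On $u_0\le|u|\le20/\varepsilon$, the function $|\widehat P_X(u)|^M|\operatorname{sinc}(\varpi u/2)|^{\varepsilon/2}$ decreases to zero as $M\to\infty$. The convergence is uniform by Dini's theorem. The Gaussian factor controls larger $u$.

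Fourier inversion and the tail bound now show that $(f_t\mathbf 1_{[-r_t,r_t]})*\gamma$ is uniformly within $2e^{-100L}$ of the density of $P_X^{*t}*\gamma$. Both have negligible mass outside $[-N^2,N^2]$. This proves the first claim, and shows that the normalizing constant is $1+O(N^{-90})$.

For the second claim, note that $f_t*f_t=f_{2t}$ and $\|f_t\|_2\le1$. The discarded tail has squared $L^2$ norm at most $Cte^{-100L}$. By Cauchy–Schwarz, the two densities differ uniformly by at most $N^{-40}$. Both are supported in $[-N,N]$.

### 2) The dyadic construction

Draw $\Theta_0\sim\nu_N$. Independently draw $B(T)$ and the coefficients $\zeta_Q$ with $|Q|>2^h$. Start with the total $\Theta_0$. Split the total $y$ of each interval $Q$ of $2t$ samples into $y/2\pm w$, as follows.

For $|y|\le r_t$, let $U(w)=-\ln f_t(y/2+w)-\ln f_t(y/2-w)$ on $|w|\le r_t/2$. Continue $U$ with constant second derivative. Let $w$ be the quantile transform of $\zeta_Q$ to the density proportional to $e^{-U}$. For $|y|>r_t$, split arbitrarily.

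We have $U''\ge1/t$, and the true conditional law under $\nu_t\otimes\nu_t$ obeys the same bound. The two laws therefore differ by $O(e^{-50L})$. By (A2) and Chernoff's bound, $\nu_{2t}(|y|>r_t)=O(N^{-5})$. Hence the block totals are within $O(N^{-4})$ in total variation of independent $\nu_m$ variables.

The function $U$ is even, and (A1) gives $U''=(2/t)(1-3\beta y/t+O(L/t))$. Likelihood-ratio comparison with two Gaussians on the half-line yields

$$w=\sqrt{t/2}\,\zeta_Q\big(1+3\beta y/(2t)+O(L/t)\big).\tag{A3}$$

Outside probability $O(1/N)$, all $|\xi_Q|$ and $|\zeta_Q|$, and also $|\Theta_0|/\sqrt N$, are at most $3\sqrt L$. Induction down the tree then gives $|y|\le8\sqrt{2tL}<r_t$, and so $|w-\sqrt{t/2}\,\zeta_Q|\le CL$. Inherited errors in the totals halve at each level. Thus

$$y=\sqrt{2t}\,\xi_Q+(2t/N)(\Theta_0-B(T))+O(L).\tag{A4}$$

Substituting in (A3),

$$w=\sqrt{t/2}\,\zeta_Q+\tfrac32\beta\xi_Q\zeta_Q+O\big(L^{3/2}t^{-1/2}+\sqrt{Lt}\,|\Theta_0-B(T)|/N\big).$$

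The errors sum geometrically over levels, and the first of them sums to $O(L/\sqrt M)$. By (3), the partial sums of the block totals satisfy the required estimate, with $\Theta_0$ in place of $\Theta$.

### 3) Filling one block

For a path $F$ on $[0,M]$, write $F^\circ(t)=F(t)-tF(M)/M$. Within a block, write $x_i/\sqrt d=s+\eta_i$, where $s$ is the mean. Regard $\eta$ as a mean-zero step function on $[0,M]$ with steps of length $\delta$. It satisfies a large deviation principle with speed $L$ and rate $\frac12\int\eta^2$. Define

$$\Phi_s(\eta)=\Big(\int_0^{\,\cdot}\big(g(\eta)+3\beta s\eta\big)\Big)^\circ.$$

On this block, $Z_X/L$ minus its chord equals

$$\Big(\int_0^{\,\cdot}\big[\eta+c(s+\eta)(\eta^2+3s\eta+3s^2)\big]\Big)^\circ.$$

By Property 1, this is within $O(M^{-1/2})$ of $\Phi_s(\eta)$ whenever $|s|\le3/\sqrt M$ and $\int\eta^2\le10$. The last condition fails with probability at most $e^{-4L}$.

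**Lemma 5.** *Suppose $|s|\le3/\sqrt M$ and $|v-sM|\le C$. Let $F(t)=S_{tL}/L$ be conditioned on $S_m+\mathsf G=vL$, where $\mathsf G\sim\mathcal N(0,\varepsilon^2L)$ is independent of $S$. For small $\delta$, then large $M$, then large $N$, there is a coupling of $F$ and $\eta$ with*

$$P\big(\|F^\circ-\Phi_s(\eta)\|_\infty>C\varepsilon\big)\le e^{-3L},$$

*uniformly in $s$ and $v$.*

*Proof.* By compactness, it suffices to treat convergent sequences of $(s,v)$. Let $s'$ solve $Ms'+\varepsilon^2\mathcal I'(s')=v$, so that $s'=s+O(1/M)$. Put

$$\tilde{\mathcal I}(u)=\mathcal I(s'+u)-\mathcal I(s')-\mathcal I'(s')u.$$

By Mogulskii's theorem and Varadhan's lemma, $f(t)=F(t)-s't$ has the good rate function

$$\mathcal R(f)=\int\tilde{\mathcal I}(f')+f(M)^2/(2\varepsilon^2).$$

Define $\tilde g$ from $\tilde{\mathcal I}$ as $g$ was defined from $\mathcal I$. Let $\sigma'=\mathcal I''(s')^{-1/2}=1+3\beta s+O(1/M)$. For large $M$ and $|\eta|\le\sqrt{8/\delta}$,

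$$\tilde g(\eta)=\sigma'\eta+O(\eta^2),\qquad|\tilde g(\eta)-g(\eta)-3\beta s\eta|\le\varepsilon\eta^2+C|\eta|/M.\tag{A5}$$Near $\eta=0$, this follows from joint analyticity in $(s',\eta)$. Away from zero, it follows from the continuity of $g$, because $\tilde{\mathcal I}(u)=\mathcal I(s'+u)+o(1)$ on bounded sets as $M\to\infty$.

*Claim.* Every $\eta$ or $f$ with rate $a\in(0,4]$ has a partner of strictly smaller rate such that $\|f^\circ-\Phi_s(\eta)\|_\infty\le C\varepsilon$.

Given $\eta$, start with the slope $\tilde g(\eta)$. It has $\int\tilde{\mathcal I}(\tilde g(\eta))\le a$, and its integral $b$ is $O(a)$. For a small fixed $\eta_0$, the set $\Omega=\{|\eta|\le\eta_0\}$ has measure $M-O(1)$. On it,

$$\int_\Omega\tilde{\mathcal I}'(\tilde g(\eta))=\frac1{\sigma'}\int_\Omega\eta+O(a)=O(a).$$

Subtract $b/|\Omega|$ from the slope on $\Omega$. The new path ends at zero and has rate at most $a(1+O(1/M))$. By (A5) it is within $C\varepsilon$ of $\Phi_s(\eta)$, and its uniform norm is $O(\sqrt M)$. Multiply it by $1-\varepsilon/\sqrt M$. This moves it by $O(\varepsilon)$ and, by convexity, brings its rate below $a$.

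Given $f$, replace $f'$ by its averages $u$ over the intervals of length $\delta$. The rate does not increase. Since $\mathcal I$ is superlinear, the path moves by at most $\varepsilon$ when $\delta$ is small, uniformly in $M$. Put $\eta=\operatorname{sgn}(u)(2\tilde{\mathcal I}(u))^{1/2}$, so that $\tilde g(\eta)=u$. By (A5), the mean of $\eta$ is $O(1/M)$. Removing this mean does not increase $\int\eta^2$, and it changes $\Phi_s(\eta)$ by $O(M^{-1/2})$. Multiplying by a number slightly below one proves the claim.

Now call $f$ and $\eta$ related if $\|f^\circ-\Phi_s(\eta)\|_\infty\le2C\varepsilon$. Let $\pi,\pi'$ be their laws, and suppose $E\times E'$ contains no related pair. One of $E,E'$ misses a fixed small open ball around zero. Say it is $E$; the other case is identical.

Cover the compact part of $\{\mathcal R\le4\}$ outside that ball by finitely many open sets $O_i$. By the claim and lower semicontinuity, these can be paired with open sets $O_i'$ such that all pairs in $O_i\times O_i'$ are related and $\pi(O_i)=o(\pi'(O_i'))$. The complement of the ball and of all the $O_i$ has probability at most $e^{-3L}$.

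If $E$ meets $O_i$, then $E'$ misses $O_i'$. Hence $\pi(E)\le e^{-3L}+1-\pi'(E')$ for large $L$. Strassen's theorem completes the proof. ∎

### 4) Assembling the walk

Draw an independent dither $\mathsf N_0\sim\gamma$. Process the block totals $y_l$ of part 2 in order. Draw $(y_l',\mathsf N_l)$ from $P_X^{*m}\otimes\gamma$, conditioned on

$$y_l'+\mathsf N_l=y_l+\mathsf N_{l-1}.$$

By (A2) and induction, $(y_1',\dots,y_l',\mathsf N_l)$ is within $O(N^{-4})$ of its product law.

Repeat this with an independent dither $\mathsf G_0\sim\mathcal N(0,\varepsilon^2L)$. At stage $l$, draw a full block of $X$-samples and a new dither $\mathsf G_l$, conditioned to have sum $y_l'+\mathsf G_{l-1}$. Draw that block's $\eta$ at the same time, using a measurable choice of the coupling in Lemma 5. If the hypotheses of the lemma fail, draw $\eta$ independently.

Each $\eta$ has its standard law given the past. So $x$ is standard Gaussian and independent of $\Theta=\Theta_0+\mathsf N_0+\mathsf G_0$. The samples and the two final dithers are within $O(N^{-4})$ of their product law. Modify them on an event of that probability to make the law exact, and let $\Xi$ be the sum of the final dithers.

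Outside probability $O(1/N)$, all dithers are at most $C\varepsilon L$ in absolute value. Their contributions to the partial sums telescope, which gives the estimate at block ends and $\Theta=S_N+\Xi$. By (A4), the hypotheses of Lemma 5 then hold in every block. Part 3 gives the estimate inside the blocks. ∎

## Appendix B. Proof of Proposition 2

By symmetry, assume $\beta:=\beta_X-\beta_Y\ge0$. Fix a small $\varepsilon$ and put $J=\lceil\varepsilon^{-2}\rceil$. Then choose $K$, $R$ and $h$ large, in this order. Constants $C_J$ may also depend on $J$. We prove the bound $(\kappa+C\sqrt\varepsilon)L$ with failure probability $C\sqrt\varepsilon$, which suffices.

### 1) Bands of levels

Put

$$\ell=J\Big\lfloor\frac{k-h}{J(R+2)}\Big\rfloor,\qquad\ell'=J\lceil\sqrt L\,\rceil,\qquad\mu=\ell\ln2\sim\frac L{R+2}.$$

For a shift $j\in\{0,\dots,\ell-1\}$, let $t_r=h+j+(R+1-r)\ell$ for $1\le r\le R$.

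For $r<R$, *band* $r$ runs from level $t_{r+1}+\ell'$ to level $t_r$. It carries the two drifting routes, and the two jumping routes whose levels are spaced by $J$.

Band $R$ runs from level $0$ to level $t_R$. It carries only the two jumping routes through the levels $0,e_1,e_1+J,\dots,t_R$, where $h\le e_1<h+J$.

In the gaps between bands, and above $t_1$, the dyadic route is kept. We write $H_r,G_r,\Gamma_r^\partial$ for the quantities of Section V-C in band $r$.

### 2) Weights

Fix the following smooth functions.

- $\chi$ takes values in $[0,1]$. It equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.
- $\vartheta$ is odd, with $0\le\vartheta'\le1$ and $|\vartheta|\le1.1$. It equals the identity on $[0,1.05]$ and is constant on $[2,\infty)$.
- $\tilde c$ has bounded derivatives, with $|\tilde c|\le\kappa$ and $|\tilde c-(c_X-c_Y)|\le\varepsilon$.

For $r<R$, let $\Gamma_r$ be the sum of the two drifting majorants. Define the soft local maximum

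$$\Gamma_r^*(z)=\ln\sum_{z'}\exp\big(\Gamma_r(z')-2^{-t_r-\ell'}\operatorname{dist}(z,z')\big),$$

where $z'$ ranges over the multiples of $2^{t_{r+1}}$ modulo $T$. Put $\chi_r=\chi(\Gamma_r^*/(K\mu))$ for $r<R$, $\chi_R=1$, and $\tau_r=r\mu+2\varepsilon L$.

We define running errors $E_r(z)$ recursively, from coarse bands to fine ones. Let $E_0=0$ and $\varsigma_r=-\vartheta(E_{r-1}/(\kappa\tau_r))$. For $r<R$, assign the weights

$$\text{drifting }\pm:\ (1-\chi_r)\,\beta\,\frac{1\pm\varsigma_r}2,\qquad\qquad\text{jumping }\pm:\ \chi_r\,\frac{\beta\pm\kappa\varsigma_r}2.$$

These sum to $\beta$. Set

$$E_r(z)=E_{r-1}(z)+\sum_{\text{routes}}w(z)\big(A(z)-EA(z)\big).$$

In band $R$, the weights of particle $p$ are $w^p(z)=(\tilde c(x(p)/\sqrt d)\pm\kappa\varsigma_R(z))/2$. Set

$$E_R(z)=E_{R-1}(z)+\sum_\pm\int w^p(z)\big(A^p(z)-EA^p(z)\big)\,dp.$$

In the actual field, each particle uses the weights at its own cell:

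$$W_j(z)=\sum_r\sum_{\text{routes}}\int\mathcal D\big[w^p(\lceil p\rceil),\ A^p(z)-A^p_{r,\mathrm{dyadic}}(z)\big]\,dp.$$

Here $w^p=w$ for $r<R$, and $A^p_{r,\mathrm{dyadic}}$ is the kernel of the dyadic route across band $r$. Finally, let

$$W=\frac1\ell\sum_jW_j,\qquad \mathcal V=\Psi_X-\Psi_Y+W.$$

By Lemma 1, the increments of $W$ form a field of zero Gaussian divergence.

### 3) A good event

With probability at least $1-N^{-1/C'}$, the following hold for all $z$ and $j$.

**(a)** For $1\le|I|\le T$, we have $|\int_Ix|\le C\sqrt{|I|L}$ and $\int_Ix^2\le C(|I|+L)$. All majorants are at most $C'L$. That of the dyadic route is at most $CL$.

**(b)** $H_r(z)\le2\tau_r$ for every $r$.

**(c)** At most $CR/K$ of the indices $r<R$ have $\chi_r(z)>0$.

**(d)** The dyadic kernel above level $t_1$ is at most $C\mu$ in absolute value. After averaging over $j$, the gap majorants and $\sum_r\Gamma_r^\partial$ are $o(L)$, and $\sum_rG_r\le CL/J$.

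Part (a) follows from (2), (5) and a union bound.

For (b), $H_r$ has operator norm $1$ and trace at most $C_J\mu$. As $z$ varies, there are at most $C'e^{(r+2)\mu}$ distinct forms $H_r(z)$. Apply (2) with $t=(r+3)\mu$, and take $R$ large.

For (c), the points farther than $L^22^{t_r+\ell'}$ from $z$ contribute negligibly to $\Gamma_r^*(z)$. The remaining points number $e^{(1+o(1))\mu}$. So $\chi_r(z)>0$ requires $\Gamma_r(z_r)\ge(K-2)\mu$ at one of them.

Suppose this happens in $\nu$ bands. By (5), the sum of these $\Gamma_r(z_r)$ has norm at most $C$ and trace at most $C\nu\mu$. A union bound in (2), with $t=2L+2\nu\mu$, gives $(K-2)\nu\mu\le C(L+\nu\mu)$. This proves (c).

For (d), the top kernel is linear between at most $C'e^{2\mu}$ points, so (2) and (5) apply with $t=3\mu$. After averaging, the gap and boundary energies have mass $O(\ell'/\ell)=o(1)$ at each level. The averaged sum of the $G_r$ has mass $O(1/J)$. Apply (2) with $t=2L$.

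### 4) Reduction to the running error

Work on the good event. Call $w(x,z)$ *regular for band $r$* if

$$|w|+\sqrt L\,|\nabla w|+\|\nabla^2w\|_1\le C',$$

and if $w,\nabla w,\nabla^2w$ are Lipschitz in $z$, in these norms, with constant $L^{C'}2^{-t_r-\ell'}$. By the chain rule, a fixed smooth function of finitely many regular functions is regular.

Each total kernel satisfies $-\bar A\le A\le\bar A$ as quadratic forms. Hence

$$\|A\|\le C',\qquad\|A\|_1\le C'L,\qquad|Ax|^2\le\|\bar A\|\,\bar A(x)\le C'L.\tag{B1}$$

Moving $z$ by one changes a kernel, or its majorant, by a form dominated by an energy of mass at most $C'2^{-e}$ at each level $e$ of its band. Bands earlier than $r$ use only levels at least $t_r+\ell'$. So for those bands $(A-EA)/L$ is regular for band $r$.

The gradient of $\Gamma_r^*$ is a convex combination of the gradients of the $\Gamma_r(z')$. Its Hessian is the same combination of their Hessians, plus the covariance of their gradients. Moving $z$ by one changes each coefficient by a factor $1+O(2^{-t_r-\ell'})$. By (B1), $\Gamma_r^*/L$ is regular for band $r$ and for later bands.

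By induction, $\chi_r$ and $\varsigma_r$ are regular for band $r$. Only particles within $C2^{t_r}$ of $z$ affect band $r$ at $z$. We may therefore replace their values of $\chi_r,\varsigma_r$ by the values at $z$, at a cost $L^{C'}2^{-\ell'}=o(1)$.

After this replacement, (B1) bounds the derivative terms in (4) by $C'$. The weight $\tilde c(x_i/\sqrt d)$ has first and second derivatives at most $C'L^{-1/2}$ and $C'/L$. By (a), its derivative terms contribute at most $C'2^{-e/2}$ at level $e$, and so $C'$ in total.

For $r<R$, the subtracted dyadic kernels cancel the corresponding part of $\Psi_X-\Psi_Y$ exactly. This is because the weights sum to $\beta$ and the tents (3) have mean zero.

In band $R$ they cancel up to $C\varepsilon L$. Indeed, their centering constants total $O(\mu)$, and on the first step the weights differ by at most $\varepsilon$. On any dyadic interval of level at least $h$, (a) shows that the average of $|\tilde c(x_i/\sqrt d)-\beta|$ is at most $\varepsilon+C(d^{-1/2}+M^{-1/2})$.

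Together with (d), this proves

$$\Big\|\mathcal V-\frac1\ell\sum_jE_R\Big\|_\infty\le C\varepsilon L.\tag{B2}$$

### 5) Bounding the running error

We claim that, on the good event,

$$|E_r|\le\max\big(\kappa\tau_r+C\varepsilon L,\ |E_{r-1}|+\kappa\mu\big)+\mathrm{err}_r,\tag{B3}$$

where

$$\mathrm{err}_r=C\Gamma_r^\partial+CG_r/\varepsilon+C_J\,\mu\,\mathbf 1\{\chi_r>0\}+C,\qquad\Gamma_R^\partial=0.$$

The update is a convex combination of a drifting update and a jumping update. It suffices to check each one when its coefficient is positive.

*Drifting update.* Here $\chi_r<1$. Comparing $z$ with the nearest point $z'$ in the soft maximum gives $\Gamma_r(z)\le2K\mu+1$. The update thus has size at most $CK\mu$, which is at most $\varepsilon L$ for large $R$. This settles the case $|E_{r-1}|\le\kappa\tau_r$.

If $E_{r-1}>\kappa\tau_r$, then $-1.1\le\varsigma_r\le-1$. So $A^+$ has a nonpositive weight and $A^-$ a nonnegative one. By Lemma 3, the increase is at most

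$$1.1\cdot\tfrac9{10}\,\beta\mu+C\Gamma_r^\partial+C\ \le\ \kappa\mu+\mathrm{err}_r.$$

The new value is also at least $-\varepsilon L$. The case $E_{r-1}<-\kappa\tau_r$ is symmetric.

*Jumping update.* The centering constant is at most $C_J\mu$. By Lemma 4 and (b), for some $u\in[0,\tau_r]$ the new absolute value is at most

$$|E_{r-1}|-\kappa u\,\vartheta\Big(\frac{|E_{r-1}|}{\kappa\tau_r}\Big)+\kappa(1+C\varepsilon)u+\mathrm{err}_r.$$

Take $\varepsilon$ so small that $1+C\varepsilon\le1.05$. If $|E_{r-1}|\le\kappa\tau_r(1+C\varepsilon)$, then $\vartheta$ acts as the identity, and the first three terms are at most $\kappa\tau_r(1+C\varepsilon)$. Otherwise they are at most $|E_{r-1}|$. This proves (B3).

Since $\tau_r-\tau_{r-1}=\mu$, induction gives $|E_R|\le\kappa\tau_R+C\varepsilon L+\sum_r\mathrm{err}_r$. By (c) and (d), the average over $j$ of the last sum is at most

$$o(L)+CL/(J\varepsilon)+C_J(L/K+\mu)\le C\varepsilon L.$$

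With (B2), we obtain on the good event

$$\|\mathcal V\|_\infty\le(\kappa+C\varepsilon)L,\qquad\|W\|_\infty\le CL.\tag{B4}$$

For arbitrary $x$, the same derivative calculations bound $W$ and $\mathcal V$ by a fixed polynomial in $L$ and $\max_I\sqrt{|I|}\,|u_I|$. The moments of this maximum are polynomial in $L$. The complement of the good event therefore contributes $o(1)$ to the expectations of $\|W\|_\infty$ and $\|\mathcal V\|_\infty$.

At the fixed point $z=0$, each centered kernel has variance at most $C'L$, by (B1). The expected absolute contribution of band $R$ is at most $C_J\mu$. Hence (B2) also gives

$$E|\mathcal V(0)|\le C\varepsilon L.\tag{B5}$$

### 6) The flow

Multiply every weight inside $\mathcal D$ by $1-\chi(|x|^2/T^2)$. This changes nothing on the good event and makes $W$ compactly supported. Solve

$$\dot x_i=-\big(W(i)-W(i-1)\big)/\sqrt d,\qquad0\le\theta\le1,$$

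from a standard Gaussian $x_0$. By Lemma 1, every $x_\theta$ is standard Gaussian. The total $B(T)$ is constant along the flow. So

$$Z_X(x_0)-Z_Y(x_1)=\int_0^1\big(W-W(0)\big)(x_\theta)\,d\theta+\Psi_X(x_0)-\Psi_Y(x_1).\tag{B6}$$

It remains to show that $\Psi_X$ and $\Psi_Y$ move little. Consider a time at which $x_\theta$ is good.

By (B4), the coefficients $\xi_Q,\zeta_Q$ of level $e$ move at speed at most $CL/\sqrt{d2^e}$. By (a), the sum of the tents (3) then moves at speed at most $CL/\sqrt M$.

Next we bound $\dot x$ within a block. In $W(i)-W(i-1)$, the terms $x_i^2$ produced by leaving cell $i$ cancel between the jumping and dyadic routes. By (a), the remaining terms of that departure are $O(|x_i|\sqrt{L2^{-h}}+L2^{-h})$. The arrivals of first steps contribute $O(L2^{-h})$. All other steps starting at level $e\ge h$ contribute $O(L2^{-e})$. Centering and derivative terms add at most $C'$.

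The Euclidean norm of $\dot x$ on a block is therefore at most $CL/\sqrt{d2^h}=C\sqrt{L/M}$. By Property 1 and (a), the first-step part of $\Psi$ has gradient $O(\sqrt L)$ in the variables of that block. So this part also moves at speed at most $CL/\sqrt M$.

Bad times contribute $o(1)$ in expectation, by the polynomial bounds and the invariance of Gaussian measure. Choose $h$ so that $M\ge\varepsilon^{-2}$. Since $\Psi_X(0)=\Psi_Y(0)=0$, we have $W(0)=\mathcal V(0)$. From (B4) and (B6), with probability $1-o(1)$,

$$\|Z_X(x_0)-Z_Y(x_1)\|_\infty\le(\kappa+C\varepsilon)L+\int_0^1|\mathcal V(0)(x_\theta)|\,d\theta.$$

By (B5) and Markov's inequality, the last integral exceeds $\sqrt\varepsilon L$ with probability at most $C\sqrt\varepsilon$. ∎
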